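# No Efficient Protocol Is Near-Optimal for Frequency Estimation under Local d-Privacy on All Metrics, Unless SAT Has Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under local d-privacy, one perturbed report can serve both a range query about its owner and a frequency estimate over all users. For range queries alone, linear programming gives an optimal mechanism on any finite metric. Gu, Li, Cao and Xiong asked for a mechanism that serves both purposes on any metric at an affordable computational cost.**

**In this paper, we show that no such mechanism is near-optimal on all metrics, unless SAT on inputs of size $s$ has randomized $2^{O(s^\gamma)}$-time algorithms for every $\gamma>0$. For any fixed budget $\epsilon$ and any $0<\delta<1$, no polynomial-time protocol is within a factor $2^{(\log m)^{1-\delta}}$ of the optimal worst-case Mean Square Error (MSE) on all unweighted graphs with $m$ nodes. This holds even with interaction, biased estimates, and a slightly larger budget. The proof uses a new unconditional result: with budget $(1+\eta)\epsilon$, any mechanism can keep its range errors exactly while its frequency error is brought within $O(1/\eta)$ of an explicit lower bound for the original mechanism. We also exhibit a metric on which the two utilities conflict, and we determine the optimal MSE on the Hamming cube up to factors depending only on $\epsilon$.**

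## I. Introduction

Local Differential Privacy (LDP) protects users from the server that collects their data. Local d-privacy [2] refines it with a metric, so that nearby values are harder to distinguish than distant ones. A report can then stay close to the true value, which makes it useful for range queries such as a search for nearby restaurants. The server would also like to estimate from the same reports how many users hold each value.

Gu, Li, Cao and Xiong [1] formulated this joint design problem for an arbitrary metric and identified its computational cost as a main obstacle. They proposed the Linear Equations mechanism (`LE`) and proved it optimal for co-location queries on uniform data when its weights are non-negative. They also derived its frequency MSE, but left open how close an efficient method can come to the best possible MSE.

There are reasons to expect a positive answer. Range error is minimized by a linear program [3], and under standard LDP simple mechanisms attain the optimal order of MSE [4], [5]. We show that the answer for general metrics is negative under a standard complexity assumption.

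The proof has two steps. First, a short tag attached to each report makes the MSE depend only on how well each input stands out from the population, so no matrix inverse has to be analyzed. Second, when a record has many attributes, this quantity depends exponentially on the largest variance of a Lipschitz function of one attribute. A small hardness gap for that variance thus becomes an almost polynomial gap for the MSE.

Our contributions are as follows.

(1) Assuming that SAT has no subexponential randomized algorithms, we prove that no polynomial-time protocol is within a factor $2^{(\log m)^{1-\delta}}$ of optimal on all graph metrics. The optimal error cannot be approximated within that factor either (Theorem 3). This is our main result.

(2) For every finite metric and every requirement on range queries, we reduce the joint design problem to an objective with no matrix inverse. The reduction costs a factor $1+\eta$ in the budget and $O(1/\eta)$ in the error (Theorem 1).

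(3) We give a metric on which every mechanism loses a factor $\Omega(\sqrt m)$ in one of the two utilities (Proposition 2).

(4) For $k$ bits with Hamming distance and fixed $\epsilon$, we show that the optimal error per user has order $\sqrt{k}\,(1+1/\cosh\epsilon)^k$. This is exponentially smaller than the error of `LE`, and it is attained with range errors at most $1+o(1)$ times those of `LE` (Theorem 4).

## II. Related Work

For individual queries, Bordenabe et al. [3] compute optimal mechanisms by linear programming. The matrix of `LE` also appears as the tight-constraints mechanism of ElSalamouny et al. [6].

For frequency estimation under standard LDP, optimal mechanisms are known [5], [7]. At high privacy, Edmonds et al. [8] approximate the optimal non-interactive error of any linear workload by a semidefinite program. Under a metric, Wang et al. [9] proposed a subset version of the exponential mechanism, and Xiang et al. [10] optimized additive Laplace noise. Acharya et al. [11] obtained optimal rates for two structured families of pairwise privacy constraints. They remarked that a simple description of optimal schemes for general constraints was unclear. We are not aware of an earlier hardness-of-approximation result for this task.

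Known hardness results for private data release, such as [12], use cryptographic assumptions and a domain that is exponentially large in the allowed running time. Here the protocol may run in time polynomial in the domain size.

We use several existing tools. The source of hardness is Khot's quasi-random PCP [13], which Ambühl et al. [14] applied to graph partitioning and arrangement problems. The spread constant and its role in graph products are due to Alon et al. [15], and the complexity of computing it is studied in [16]. Our lower bound follows the Fisher information method of Barnes et al. [17]. The random signs in our tag come from unary encoding [4], and its shape resembles the staircase noise of Geng and Viswanath [18].

## III. Problem Formulation

### A. System Model and Threat Model

Each of $n$ users holds a point of a metric space $(\mathcal D,d)$ with $m\ge2$ points. A *mechanism* is a stochastic matrix $\mathbf P=[p_{xy}]$ with inputs $x\in\mathcal D$ and any finite set of outputs. Each output $y$ carries a reported point $\ell(y)\in\mathcal D$. The model of [1] is the case $\ell(y)=y$.

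A *protocol* may also be interactive. Each message of a user depends on her value, her own coins and the earlier messages. There are finitely many possible transcripts, and a transcript includes the server's coins. The server is untrusted and sees the whole transcript.

### B. Privacy and Utility Definitions

**Definition 1** *(Local d-Privacy [2]) Let $\mathcal C_\epsilon$ be the set of positive functions $f$ on $\mathcal D$ such that*
$$f(x)\le e^{\epsilon d(x,x')}f(x')\qquad(\forall x,x').$$
*A mechanism is $\epsilon$-private if every nonzero column lies in $\mathcal C_\epsilon$. A protocol is $\epsilon$-private if, for each user and any fixed values of the others, the channel from her value to the transcript is $\epsilon$-private.*

We discard zero columns. For a function $f$ on a finite set, $\mathbb Ef$ denotes its uniform average.

**Utility of range query.** The range error at $x$ with radius $r$ is $\Pr[d(x,\ell(y))>r\mid x]$. A *range requirement* $\mathcal R$ is any condition on the laws of $\ell(y)$ given $x$, for example a list of upper bounds on range errors.

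**Utility of frequency estimation.** The server assigns a vector $v_y\in\mathbb R^{\mathcal D}$ to each output and sums these vectors over the users. This estimator is unbiased if $\sum_y p_{xy}v_{yu}=\mathbb 1[x=u]$ for all $x,u$. Define
$$V(\mathbf P)=\min_{v\text{ unbiased}}\ \max_x\sum_y p_{xy}\|v_y\|_2^2,\tag{1}$$
with $V(\mathbf P)=\infty$ if no unbiased estimator exists. The MSE of the counts on the worst dataset is then $n(V(\mathbf P)-1)$. For an invertible square matrix, this is the maximum of formula (20) in [1].

Let $V^*(\epsilon,\mathcal R)$ be the infimum of (1) over $\epsilon$-private mechanisms that satisfy $\mathcal R$. We write $V^*(\epsilon)$ when there is no requirement.

To cover interaction and biased estimates, suppose the values are drawn independently from a distribution $\theta$ and the protocol outputs $\hat\theta$. Define
$$\mathrm{Risk}=n\cdot\sup_\theta\ \mathbb E\|\hat\theta-\theta\|_2^2 .$$
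Averaging the vectors $v_y$ gives $\mathrm{Risk}\le V(\mathbf P)$. Hence a lower bound on the risk of all $\epsilon$-private protocols, for any one value of $n$, also bounds $V^*(\epsilon)$.

### C. Objectives and Challenges

The goal is to approach $V^*(\epsilon,\mathcal R)$ in time polynomial in $m$ and $n$. Range errors are linear in $\mathbf P$, but (1) involves an inverse of $\mathbf P$, and the number of outputs is not fixed in advance.

Only Theorem 3 is conditional. It uses the following assumption, which is the one made in [13].

**Hypothesis H.** *For some $\gamma_0>0$, SAT on inputs of size $s$ has no bounded-error randomized algorithm with running time $2^{O(s^{\gamma_0})}$.*

## IV. Proposed Data Perturbation Mechanism

We first describe a tag that can be attached to any mechanism. Then we analyze its error under an arbitrary range requirement.

### A. Tagging Mechanism

Fix an $\epsilon$-private mechanism $\mathbf P$ and $0<\eta\le1$. For $u\in\mathcal D$, let
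$$\rho_u=\min\Big\{1,\ \epsilon\min_{u'\ne u}d(u,u')\Big\}.$$
Put $L=3+3/\eta$. Let $g:\mathbb R\to\mathbb R$ be the continuous function that is $0$ on $[0,3]$, has slope $1+\eta$ on $[3,L]$, and satisfies $g(t+L)=g(t)+L$. Then $g(t)-t$ is periodic and non-positive, so
$$Z\triangleq\int_0^L e^{g(t)-t}\,dt\le L\le 6/\eta .$$
For an output $y$ and a shift $w\in[0,L)$, define
$$t_u=w+\ln p_{uy},\qquad S=\{u:\ t_u\in[1,2]+L\mathbb Z\}.$$

A user with value $x$ draws $y$ from $\mathbf P$. She then draws $(w,\xi)\in[0,L)\times\{\pm1\}^{\mathcal D}$ with density
$$\frac{e^{g(t_x)-t_x}}{2^mZ}\Big(1+\frac{\rho_x\xi_x}{3}\,\mathbb 1[x\in S]\Big).\tag{2}$$
Summing over $\xi$ and integrating over one period shows that (2) has total mass one. She sends $(y,S,\xi)$, with reported point $\ell(y)$. The law of the reported point is therefore unchanged.

**Proposition 1** *The tagged mechanism is $(1+\eta)\epsilon$-private.*

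*Proof:* It suffices to treat the finer output $(y,w,\xi)$. Since $p_{xy}e^{-t_x}=e^{-w}$, the logarithm of its density is a term independent of $x$ plus
$$g(t_x)+\ln\big(1+\rho_x\xi_x\mathbb 1[x\in S]/3\big).$$
Take $x\ne x'$ and put $\Delta=\epsilon d(x,x')$, so that $|t_x-t_{x'}|\le\Delta$. If neither point lies in $S$, the two values differ by at most $(1+\eta)\Delta$.

Otherwise, suppose $x\in S$. Then $g$ is constant on $[t_x-1,t_x+1]$, so
$$|g(t_x)-g(t_{x'})|\le(1+\eta)(\Delta-1)_+ .$$
For $0\le\rho\le1$ we have $|\ln(1\pm\rho/3)|\le\rho/2$. Thus the two sign terms contribute at most $(\rho_x+\rho_{x'})/2\le\min\{1,\Delta\}$. The total is again at most $(1+\eta)\Delta$. ■

### B. Error under Any Range Requirement

Consider the following relaxation, which keeps only $m$ of the $m^2$ unbiasedness equations:
$$D(\mathbf P)=\min_\alpha\ \max_x\sum_y p_{xy}\sum_u\frac{\alpha_{yu}^2}{\rho_u^2}\qquad\text{s.t.}\quad\sum_y p_{uy}\alpha_{yu}=1\quad(\forall u).\tag{3}$$
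Replace the maximum over $x$ by a maximum over distributions $\pi$. The objective is convex in $\alpha$ and linear in $\pi$, so the minimax theorem applies. Solving the inner minimum by Cauchy–Schwarz gives
$$D(\mathbf P)=\max_\pi\ \sum_u\frac1{\rho_u^2}\Big(\sum_y\frac{p_{uy}^2}{\sum_x\pi_xp_{xy}}\Big)^{-1}.$$
The sum in parentheses is one plus the $\chi^2$-divergence of the report of $u$ from the report of the population.

**Theorem 1** *On any finite metric, let $\mathbf P$ be $\epsilon$-private and let $\mathbf P'$ be its tagged version, with $0<\eta\le1$. Then*
$$V(\mathbf P)\ge\tfrac14D(\mathbf P),\qquad V(\mathbf P')\le\frac{1000}{\eta}D(\mathbf P).$$
*Consequently, if $D^*$ is the infimum of $D(\mathbf P)$ over $\epsilon$-private mechanisms satisfying $\mathcal R$, then*
$$V^*(\epsilon,\mathcal R)\ge D^*/4,\qquad V^*((1+\eta)\epsilon,\mathcal R)\le1000D^*/\eta .$$

*Proof:* Let $v$ be unbiased for $\mathbf P$. Let $u'$ be a nearest neighbor of $u$, and put $\Delta=\epsilon d(u,u')$. Privacy gives
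$$0\le p_{uy}-e^{-\Delta}p_{u'y}\le(1-e^{-2\Delta})p_{uy}\le2\rho_up_{uy}.$$
By unbiasedness,
$$1=\sum_y(p_{uy}-e^{-\Delta}p_{u'y})v_{yu}\le2\rho_u\sum_yp_{uy}|v_{yu}|.$$
Hence $\alpha_{yu}=|v_{yu}|/\sum_{y'}p_{uy'}|v_{y'u}|$ is feasible in (3) and satisfies $\alpha_{yu}/\rho_u\le2|v_{yu}|$. This proves the first bound.

For the second bound, put $c_0=e^{-1}-e^{-2}$. By (2), for all $x,u,y$,
$$\Pr[x\in S\mid x,y]=c_0/Z,\qquad\Pr[u\in S\mid x,y]\le1/Z .$$
Take an optimal $\alpha$ in (3), and assign to the output $(y,S,\xi)$ the vector with entries
$$v_u=\frac{3Z}{c_0}\cdot\frac{\alpha_{yu}}{\rho_u}\,\xi_u\,\mathbb 1[u\in S].$$
Given $y$ and $w$, the sign $\xi_u$ has mean zero if $x\ne u$. It has mean $\rho_u/3$ if $x=u\in S$. So $v$ is unbiased. For every input,
$$\mathbb E\|v\|_2^2\le\frac{9Z}{c_0^2}D(\mathbf P)\le\frac{54}{c_0^2\eta}D(\mathbf P)\le\frac{1000}\eta D(\mathbf P).$$
The last claim follows from Proposition 1, because tagging preserves $\mathcal R$. ■

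A range requirement can raise the frequency error substantially, as the next example shows.

**Proposition 2** *Let $\mathcal D$ consist of two clusters of $N\ge2$ points, with $\epsilon d=\ln N$ within a cluster and $\epsilon d=\ln(2N)$ across clusters. Let $\mathrm{Err}$ be the range error at radius $(\ln N)/\epsilon$, averaged over inputs. One $\epsilon$-private mechanism has $\mathrm{Err}=1/(m+1)$, and another has $V\le25$. However, every $\epsilon$-private mechanism satisfies*
$$\mathrm{Err}\cdot V\ge1/2 .$$

*Proof:* The first mechanism is randomized response on the cluster, with probability ratio $2N$. The second is randomized response on all points, with ratio $N$. Its estimator is $(e_y-b\mathbf 1)/((N-1)b)$ with $b=1/(3N-1)$, and this vector has norm at most $5$.

Now take any $\epsilon$-private mechanism, with columns $f_y$. Let $b_y$ be the sum of $f_y$ over the cluster that does not contain $\ell(y)$. Then $\sum_yb_y=m\,\mathrm{Err}$. Privacy gives $\max f_y\le2N\min f_y\le2b_y$, so $\|f_y\|_2^2\le2b_y\|f_y\|_1$. For an optimal unbiased $v$, Cauchy–Schwarz gives
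$$m=\sum_y\langle v_y,f_y\rangle\le\Big(\sum_y\|v_y\|_2^2\|f_y\|_1\Big)^{1/2}\Big(2\sum_yb_y\Big)^{1/2}\le m\sqrt{2V\,\mathrm{Err}}.\quad■$$

Running the second mechanism with probability $\lambda$ and the first otherwise gives $\mathrm{Err}\le\lambda+1/(m+1)$ and $V\le25/\lambda$. Thus the bound is tight up to a constant factor for every target error in $[2/(m+1),1]$.

## V. Frequency Estimation and Error Analysis

We give a lower bound for all protocols, match it on domains with many attributes, and then derive the hardness result.

### A. Lower Bound for All Protocols

Let $\psi_1,\dots,\psi_M\in\mathbb R^{\mathcal D}$ be orthonormal and orthogonal to $\mathbf 1$, with $M\ge m/2$. Given $G\ge1$ and $n\ge4m^3$, put $\tau^2=M/(nmG)$ and consider the following experiment.

1. Draw $t_1,\dots,t_M$ independently with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$.
2. Run the protocol on $n$ samples from $\theta=\mathbf 1/m+\tau\sum_jt_j\psi_j$.
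3. Let $\hat t_j$ be $\langle\hat\theta,\psi_j\rangle/\tau$ clipped to $[-1,1]$, and record $\mathrm{Loss}=\frac1M\sum_j(\hat t_j-t_j)^2\in[0,4]$.

Since $\tau\sqrt M\le1/(2m)$, the vector $\theta$ is a distribution with all entries at least $1/(2m)$. By Bessel's inequality, every protocol satisfies
$$\mathbb E[\mathrm{Loss}]\le\frac{\mathrm{Risk}}{n\tau^2M}\le\frac{4G}{m}\,\mathrm{Risk}.\tag{4}$$

**Proposition 3** *Suppose that*
$$\frac1m\sum_j\langle\psi_j,f\rangle^2\le G\,(\mathbb Ef)^2\qquad(\forall f\in\mathcal C_\epsilon).\tag{5}$$
*Then every $\epsilon$-private protocol with $n\ge4m^3$ has $\mathbb E[\mathrm{Loss}]\ge1/14$, and hence $\mathrm{Risk}\ge m/(56G)$.*

The proof is in Appendix A. Note that the left side of (5) is at most $\mathbb Ef^2$.

### B. Error Analysis for Many Attributes

Let $X$ be a graph with $N\ge2$ nodes and diameter at most $2$, and let $d_X$ be its path metric. Its *spread constant* [15] is
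$$\sigma^2(X)=\max\{\mathrm{Var}(h):\ |h(x)-h(x')|\le d_X(x,x')\ \text{for all }x,x'\},$$
where the variance is taken under the uniform distribution. The diameter bound gives $\sigma^2(X)\le1$.

On $X^k$, put $d_1(x,x')=\sum_id_X(x_i,x_i')$. For an integer $R\ge1$, let $X^k_R$ be the graph that joins distinct points with $d_1\le R$. It has $m=N^k$ nodes, and its path metric is $d=\lceil d_1/R\rceil$.

**Theorem 2** *Let $\sigma^2=\sigma^2(X)$, and suppose $a\triangleq\epsilon/R\le1/10$. On $X^k_R$, every $f\in\mathcal C_\epsilon$ satisfies*
$$\mathbb Ef^2\le e^{2\epsilon}\,e^{ka^2(\sigma^2+12a)}\,(\mathbb Ef)^2,\tag{6}$$
*and*
$$\frac{e^{-2\epsilon}}{56}\,e^{-ka^2(\sigma^2+12a)}\le\frac{V^*(\epsilon)}m\le\frac{1300}{a^3}\,e^{-ka^2(\sigma^2-12a)}.\tag{7}$$

*Proof:* Call a positive function *smooth* if its logarithm is $a$-Lipschitz with respect to $d_1$. Let $\varphi$ be smooth on $X$, with $\mathbb E\varphi=1$. Then $\varphi\le e^{2a}$, so $\varphi$ is $ae^{2a}$-Lipschitz. Since $e^{4a}\le1+5a$,
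$$\mathbb E\varphi^2\le1+a^2e^{4a}\sigma^2\le e^{a^2(\sigma^2+12a)}\triangleq\Gamma .$$
Averaging a smooth function over one coordinate leaves it smooth in the others. Applying the last inequality one coordinate at a time gives $\mathbb E\varphi^2\le\Gamma^k(\mathbb E\varphi)^2$ for every smooth $\varphi$ on $X^k$.

For $f\in\mathcal C_\epsilon$, the function $\varphi(x)=\max_{x'}f(x')e^{-ad_1(x,x')}$ is smooth. Because $\epsilon d\le ad_1+\epsilon$, it satisfies $f\le\varphi\le e^\epsilon f$. This proves (6), and Proposition 3 then gives the lower bound in (7).

For the upper bound, take a function $h$ that attains $\sigma^2$, shifted so that $\mathbb Eh=0$. Then $|h|\le2$. Put $b=a/(1+3a)$. Let $\mathbf P$ report independent bits $y_i\in\{\pm1\}$ with
$$\Pr[y_i\mid x]=\big(1+b\,y_ih(x_i)\big)/2 .$$
The logarithm of this probability is Lipschitz in $x_i$ with constant $b/(1-2b)=a/(1+a)$. Since $ad_1\le\epsilon d$, the mechanism is $\epsilon/(1+a)$-private. For this budget, $\rho_u\ge a/1.1$ for every $u$.

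In (3), choose
$$\alpha_{yu}=\prod_{i=1}^k(1+z_i-z_i^2),\qquad z_i=b\,y_ih(u_i).$$
This choice is feasible, because $(1+z)(1+z-z^2)=1+2z-z^3$ averages to $1$ over the two signs of $z$. For $|z|\le1$,
$$(1+z-z^2)^2\le1+2z-z^2+3|z|^3 .$$
Now average over $u_i$, using $\mathbb Ez_i=0$, $\mathbb Ez_i^2=b^2\sigma^2\ge a^2\sigma^2-6a^3$ and $\mathbb E|z_i|^3\le2a^3$. For every $y$ we get
$$\sum_u\alpha_{yu}^2\le m\,(1-a^2\sigma^2+12a^3)^k .$$
Hence $D(\mathbf P)\le1.21\,a^{-2}\,m\,e^{-ka^2(\sigma^2-12a)}$. Tagging with $\eta=a$ gives an $\epsilon$-private mechanism, and Theorem 1 completes the proof. ■

### C. Hardness of Near-Optimal Estimation

For a hypergraph and a vertex set $T$, let $\phi(T)$ be the fraction of hyperedges contained in $T$, counted with multiplicity. A *half-set* contains exactly half of the vertices. We use the following consequence of the quasi-random PCP, in which the vertices are the proof locations and the hyperedges are the query sets.

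**Lemma 1** *(Khot [13]; see also [14]) For every $\gamma>0$ there are constants $q$ and $0\le\phi_0<\phi_1\le1$, and a bounded-error randomized reduction with the following properties. It maps a SAT instance of size $s$, in time $2^{O(s^\gamma)}$, to a hypergraph with nonempty hyperedges of size at most $q$. If the instance is satisfiable, some half-set has $\phi(T)\ge\phi_1$. Otherwise, every half-set has $\phi(T)\le\phi_0$.*

We first transfer this gap to the spread constant.

**Proposition 4** *Given $q,\phi_0,\phi_1$, there are constants $0<\sigma_0^2<\sigma_1^2\le1$ and a polynomial-time map from these hypergraphs to graphs $X$ of diameter at most $2$, such that $\sigma^2(X)\ge\sigma_1^2$ in the satisfiable case and $\sigma^2(X)\le\sigma_0^2$ otherwise.*

*Proof:* Let the hypergraph have vertex set $U$ and hyperedge multiset $E$. Fix an integer $B$ such that
$$\lambda\triangleq\frac1{B+1}<\frac{\phi_1-\phi_0}{6q^2}.$$
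The graph $X$ consists of two cliques. The first contains $B|E|$ copies of each vertex, and the second contains $|U|$ copies of each hyperedge. Every copy of a hyperedge is also joined to all copies of its vertices. The diameter is at most $2$, and the second clique contains a fraction $\lambda$ of the nodes.

Suppose a half-set $T$ has $\phi(T)\ge\phi_1$. On the first clique, let $h$ be the indicator of the copies of $T$. On the second, let $h=2$ for hyperedges contained in $T$ and $h=1$ for the others. This function is $1$-Lipschitz, and $|\mathbb Eh-\frac12|\le\frac32\lambda$. Therefore
$$\mathrm{Var}(h)=\mathbb E(h-\tfrac12)^2-(\mathbb Eh-\tfrac12)^2\ge\tfrac14+2\lambda\phi_1-\tfrac94\lambda^2\triangleq\sigma_1^2 .$$

Now suppose every half-set has $\phi\le\phi_0$. Then a set $T$ of density $t$ satisfies
$$\phi(T)\le\phi_0+2q\,(t-\tfrac12)_+ .\tag{8}$$
For $t\le\frac12$, this follows by enlarging $T$ to a half-set. For $t>\frac12$, take a random half-set inside $T$. It omits each vertex of $T$ with probability at most $2(t-\frac12)$, and a union bound over each hyperedge gives (8).

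The $1$-Lipschitz functions that vanish at a fixed node form a polytope with a totally unimodular constraint matrix. Variance is convex, so some integer-valued $h$ attains $\sigma^2(X)$. After a shift, $h\in\{0,1\}$ on the first clique. Then $h\in\{-1,0,1,2\}$ on the second clique, where $-1$ and $2$ cannot both occur. Replacing $h$ by $1-h$ if necessary, we may assume $h\ge0$.

Let $T$ be the set of vertices all of whose copies have $h=1$, and let $t$ be its density. A hyperedge with a copy of value $2$ is contained in $T$. Also, $\mathbb Eh\ge(1-\lambda)t\ge t-\lambda$. With $z=(t-\frac12-\lambda)_+$, inequality (8) gives
$$\begin{aligned}\mathrm{Var}(h)&\le\tfrac14+2\lambda\phi(T)-z^2\\&\le\tfrac14+2\lambda\phi_0+4q\lambda(z+\lambda)-z^2\\&\le\tfrac14+2\lambda\phi_0+8q^2\lambda^2\triangleq\sigma_0^2 .\end{aligned}$$
The choice of $\lambda$ ensures $\sigma_0^2<\sigma_1^2\le1$. ■

**Theorem 3** *Assume Hypothesis H. Let $0<\delta<1$ and $F(m)=2^{(\log_2m)^{1-\delta}}$. There is a constant $\kappa>0$ such that the following holds for every fixed $\epsilon>0$, where the input is a connected unweighted graph on $m$ nodes with its path metric.*

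*(a) No protocol with total running time polynomial in $m$ and $n$ is, for every graph and every $n$, $(1+\kappa)\epsilon$-private with $\mathrm{Risk}\le F(m)\,V^*(\epsilon)$.*

*(b) No randomized polynomial-time algorithm approximates $V^*(\epsilon)$ within a factor $F(m)$.*

*Proof:* Apply Lemma 1 with $\gamma=\gamma_0\delta/3$, and then Proposition 4. A SAT instance of size $s$ becomes a graph $X$ with $2^{O(s^\gamma)}$ nodes. Put
$$\Delta=\sigma_1^2-\sigma_0^2,\qquad\kappa=\Delta/12,\qquad\epsilon'=(1+\kappa)\epsilon .$$
Fix an integer $R$ with $a=\epsilon/R\le\Delta/200$, and construct $X^k_R$ with $k=\lceil s^{2\gamma/\delta}\rceil$. Then
$$\log m=O(ks^\gamma)=O(k^{1+\delta/2})=O(s^{\gamma_0}).$$
So any computation that is polynomial in $m$ takes time $2^{O(s^{\gamma_0})}$. Moreover, $F(m)=e^{o(k)}$, because $(1+\delta/2)(1-\delta)<1$. Define
$$G=e^{2\epsilon'}\exp\big(ka^2(\sigma_0^2+24a+\Delta/4)\big).$$

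*Unsatisfiable case.* Put $a'=\epsilon'/R=(1+\kappa)a\le1/10$. Since $\sigma_0^2+24a\le1$,
$$a'^2(\sigma_0^2+12a')\le a^2(1+3\kappa)(\sigma_0^2+24a)\le a^2(\sigma_0^2+24a+\Delta/4).$$
By (6), condition (5) holds with this $G$ at budget $\epsilon'$, for any orthonormal basis of $\mathbf 1^\perp$. In particular,
$$V^*(\epsilon)\ge V^*(\epsilon')\ge m/(56G).\tag{9}$$

*Satisfiable case.* The upper bound in (7) gives
$$\frac{G\,V^*(\epsilon)}m\le\frac{1300\,e^{2\epsilon'}}{a^3}\,e^{-ka^2(3\Delta/4-36a)}=O\big(e^{-ka^2\Delta/2}\big).\tag{10}$$

The bounds (9) and (10) are separated by a factor $e^{\Omega(k)}$, which exceeds $F(m)^2$ for large $s$. An algorithm as in (b) would therefore decide SAT in time $2^{O(s^{\gamma_0})}$, contrary to Hypothesis H.

For (a), suppose such a protocol exists. Simulate it in the experiment of Section V-A, with this $G$, with $M=m-1$ and with $n=4m^3$. In the unsatisfiable case, Proposition 3 gives $\mathbb E[\mathrm{Loss}]\ge1/14$. In the satisfiable case, (4) and (10) give
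$$\mathbb E[\mathrm{Loss}]\le4F(m)\,G\,V^*(\epsilon)/m=o(1).$$
The loss lies in $[0,4]$, so a constant number of simulations distinguishes the two cases with probability $0.99$.

Each simulation takes time polynomial in $m$. The fixed constants in $G$ may be rounded up to nearby rationals, and polynomially many bits of precision change the expected loss by $o(1)$. This again contradicts Hypothesis H. ■

Range error is at most one, so the gap between (9) and (10) persists for the objective $\alpha\cdot\mathrm{Error}_{\text{range}}+\beta\cdot\mathrm{MSE}_{\text{freq}}$ of [1], with worst-case MSE and any fixed $\alpha\ge0$, $\beta>0$. For $\beta=0$, that problem is a linear program.

## VI. Evaluation

Theorem 3 concerns worst-case metrics, and a structured metric can still be solved. We illustrate this analytically on $\mathcal D=\{\pm1\}^k$ with Hamming distance. Put
$$b=e^{-\epsilon},\qquad\beta=\tanh^2(\epsilon/2),\qquad\Lambda=\frac2{1+\beta}=\frac{(1+b)^2}{1+b^2}=1+\frac1{\cosh\epsilon}.$$
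Here `LE` is randomized response on each bit, with $p_{xy}=b^{d(x,y)}/(1+b)^k$. Its inverse is a tensor product, which gives $V=((1+1/\beta)/2)^k$.

**Theorem 4** *Fix $\epsilon>0$. On the Hamming cube, $V^*(\epsilon)=\Theta(\sqrt k\,\Lambda^k)$, with constants depending only on $\epsilon$. The lower bound also holds for the risk of every $\epsilon$-private protocol with $n\ge4m^3$. The upper bound is attained by an $\epsilon$-private mechanism whose range error, at every input and radius, is at most $1+o(1)$ times that of `LE` as $k\to\infty$.*

*Proof:* The lower bound is proved in Appendix B. For the upper bound, let $r$ be a mode of $\mathrm{Bin}(k,b^2/(1+b^2))$. By Chebyshev's inequality,
$$\binom kr b^{2r}=\Omega\big((1+b^2)^k/\sqrt k\big).$$
On input $x$, output $(y,\xi)\in\mathcal D\times\{\pm1\}^{\mathcal D}$ with probability $b^{H(x)}/(2^mZ_0)$ and report the point $y$, where
$$H(x)=\max\{d(x,y),r\}+\mathbb 1[d(x,y)=r,\ \xi_x=-1].$$
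By symmetry, the normalizer $Z_0$ does not depend on $x$. On the sphere of radius $r$ about $y$, and on the two adjacent spheres, $H$ takes values in $\{r,r+1\}$. So $H$ changes by at most one along every edge, and the mechanism is $\epsilon$-private.

We have $H(x)\ge d(x,y)$, with equality when $d(x,y)>r$. Therefore
$$\Pr\big[\mathrm{Bin}(k,b/(1+b))>r\big]\le Z_0/(1+b)^k\le1 .$$
The left side tends to one, because $b^2/(1+b^2)<b/(1+b)$. Hence each $y$ is reported with at most $1+o(1)$ times its probability under `LE`. This proves the claim about range errors.

Finally, take
$$v_u=A\,\xi_u\,\mathbb 1[d(u,y)=r],\qquad A=\frac{2Z_0}{(1-b)\,b^r\binom kr}.$$
If $x\ne u$, then $\xi_u$ is uniform given $y$, so $v_u$ has mean zero. If $x=u$, its mean is $A\binom kr(b^r-b^{r+1})/(2Z_0)=1$. For every output, $\|v\|_2^2=A^2\binom kr=O(\sqrt k\,\Lambda^k)$. ■

The table compares the exponential growth rates $\lim_kV^{1/k}$.

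| Mechanism | Growth rate | $\epsilon=1$ | $\epsilon=2$ |
|---|---|---|---|
| `LE` [1] | $(1+1/\beta)/2$ | 2.84 | 1.36 |
| Optimized unary encoding [4] | $2$ | 2 | 2 |
| Theorem 4 (optimal) | $\Lambda$ | 1.65 | 1.27 |

## VII. Conclusion and Future Work

Under Hypothesis H, no efficient protocol comes within an almost polynomial factor of the optimal frequency error on all metrics, although range queries alone can be optimized exactly. Without any assumption, tagging removes the matrix inverse from the joint design problem at a small cost in budget. The two utilities conflict on some metrics. On the Hamming cube, the optimal order of MSE is compatible with the range errors of `LE`.

The constant $\kappa$ in Theorem 3 is small, and we do not know whether doubling the budget makes the problem tractable. It also remains to weaken Hypothesis H, to decide whether the hardness factor can be a fixed power of $m$, and to find the classes of metrics that admit efficient near-optimal protocols.

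## Appendix A: Proof of Proposition 3

**Lemma 2** *(van Trees Inequality [19]) Let a law on a finite set be positive and smooth in $t\in[-1,1]$, with Fisher information $I(t)$. Let $t$ have a smooth density $\nu$ that vanishes at $\pm1$. Then every estimator $\hat t$ satisfies*
$$\mathbb E(\hat t-t)^2\ge\Big(\mathbb E\,I(t)+\int\nu'^2/\nu\Big)^{-1}.$$

For the density in Section V-A, $\int\nu'^2/\nu=\int_{-1}^115t^2\,dt=10$.

*Proof of Proposition 3:* The users have independent coins, so the probability of a transcript $T$ factors as $\prod_{i=1}^nf_{T,i}(x_i)$. By privacy, a transcript that is possible for one dataset is possible for all datasets, and each of its factors lies in $\mathcal C_\epsilon$. Under $\theta$, its probability is $\prod_i\langle\theta,f_{T,i}\rangle$. The score for $t_j$ is thus
$$\sum_{i=1}^ns_{ij},\qquad s_{ij}=\tau\,\frac{\langle\psi_j,f_{T,i}\rangle}{\langle\theta,f_{T,i}\rangle}.$$
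For $i\ne i'$, expanding the inner products and summing over $T$ first gives
$$\mathbb E[s_{ij}s_{i'j}]=\tau^2\sum_{x_1,\dots,x_n}\psi_j(x_i)\psi_j(x_{i'})\prod_{l\ne i,i'}\theta(x_l)=0,$$
because $\psi_j\perp\mathbf 1$.

Since $\theta\ge1/(2m)$, we have $\langle\theta,f\rangle\ge\mathbb Ef/2$. By (5), the Fisher informations $I_j$ therefore satisfy
$$\sum_jI_j=\sum_i\mathbb E\sum_js_{ij}^2\le4n\tau^2mG=4M .$$
Apply Lemma 2 to each $t_j$ with the other coordinates fixed. Averaging over those coordinates and over $j$, Jensen's inequality gives $\mathbb E[\mathrm{Loss}]\ge1/(4+10)$. The bound on the risk follows from (4). ■

## Appendix B: The Lower Bound in Theorem 4

*Proof:* Let $f\in\mathcal C_\epsilon$ with $\mathbb Ef=1$. Write $\hat f(A)=\mathbb E[f\prod_{i\in A}x_i]$ and $W_j=\sum_{|A|=j}\hat f(A)^2$. We bound the total weight at degrees $j\ge k/2$.

For a coordinate $i$, write $f=f_0+x_if_1$, where $f_0$ and $f_1$ do not depend on $x_i$. Then $f_0\in\mathcal C_\epsilon$, and privacy gives
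$$f_1^2\le\beta f_0^2 .\tag{11}$$
We use (11) in two ways.

First, it gives $\mathbb Ef^2\le(1+\beta)\mathbb Ef_0^2$. Applying this repeatedly to the conditional mean of $f$ given the coordinates in a set $J$ yields
$$\sum_{A\subseteq J}\hat f(A)^2\le(1+\beta)^{|J|}.$$
Now include each coordinate in $J$ independently with probability $z\in[0,1]$. Taking expectations gives
$$\sum_jz^jW_j\le(1+\beta z)^k.\tag{12}$$

Second, averaging (11) and summing over $i$ gives $\sum_jjW_j\le\beta\sum_j(k-j)W_j$. With $\mu=k\beta/(1+\beta)$, this reads
$$\sum_j(j-\mu)W_j\le0.\tag{13}$$

Combine (13), the inequality $t_+\le e^t$, and (12) with $z=e^{-1/\sqrt k}$:
$$\begin{aligned}\Big(\frac k2-\mu\Big)\sum_{j\ge k/2}W_j&\le\sum_j(\mu-j)_+W_j\le\sqrt k\sum_je^{(\mu-j)/\sqrt k}\,W_j\\&\le\sqrt k\,e^{\mu/\sqrt k}\big(1+\beta e^{-1/\sqrt k}\big)^k\\&=\sqrt k\,(1+\beta)^k\,\mathbb E\,e^{(\mu-Y)/\sqrt k},\end{aligned}$$
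where $Y\sim\mathrm{Bin}(k,\beta/(1+\beta))$. By Hoeffding's lemma, the last expectation is at most $e^{1/8}$.

Since $\beta<1$, the difference $k/2-\mu$ is a positive constant times $k$. Hence
$$\sum_{j\ge k/2}W_j\le G\triangleq C_\epsilon\,(1+\beta)^k/\sqrt k,$$
where $C_\epsilon$ depends only on $\epsilon$ and is chosen large enough that $G\ge1$ for all $k$.

There are at least $m/2$ characters of degree at least $k/2$. After division by $\sqrt m$, they are orthonormal, are orthogonal to $\mathbf 1$, and satisfy (5) with this $G$. Proposition 3 gives $\mathrm{Risk}\ge2^k/(56G)=\Omega(\sqrt k\,\Lambda^k)$. ■
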